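# Scheduling Approximation Jobs on Variable Machines: Tight Regret for Every Deadline Profile

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the model of Xu et al., in which $N$ jobs with concave utilities, deadlines and budgets share $M$ priced machines of unknown speed for $T$ slots. Their analysis gives regret of order $\sqrt{T\log T}$ for one job, or for jobs with a common arrival time and deadline, and allows budgets to be exceeded. We determine the minimax regret, up to a universal constant, for every $M$ and every list of deadlines of jobs that arrive together. It is attained by a deterministic algorithm that never exceeds a budget and solves $O(\log T)$ convex programs. For a common deadline and $N\le MT$ the rate is $\sqrt{(M+N)MT}$. For different deadlines the dependence on $T$ ranges from $\sqrt T$ to $T^{2/3}$, and two jobs on one machine can already force $T^{2/3}$. For arbitrary arrivals we show that linear regret is unavoidable, and we obtain a $1-1/e$ fraction of the optimum under hard budgets, up to an additive loss sublinear in $T$.**

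***Index Terms*—Multi-armed bandit, approximation jobs, minimax regret, hard budgets, competitive ratio.**

## I. Introduction

Many analytics and training jobs are useful even when stopped early, and their value grows concavely with the work done. A cluster must decide which of these jobs to serve, and on which machines, before their deadlines pass and their money runs out. Machine speeds fluctuate and can be measured only by spending some job's budget.

Xu, Liu, Lau, Zeng, Guo and Liu [1] cast this as a combinatorial bandit problem. Their main result, [1, Theorem 2], concerns one job with a $\pi$-Lipschitz utility and budget $B$. With probability $1-\delta$, it bounds the overspending by $\ln(1/\delta)\sqrt B+O(1)$ and the regret by

$$O\Big(\pi M\sqrt{T\ln\tfrac{MT}{\delta}}\Big)+2\pi\ln\tfrac{MT}{\delta}+\frac{8M^2T}{B^2}\,\mathrm{OPT}.$$

For $N$ jobs with a common arrival time and deadline, their bound contains the term $\pi MN\sqrt T/2$. For all other cases their bound exceeds OPT (see Section VI).

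Different deadlines create a new difficulty. Whether a short job should be served now depends on whether a long job can be satisfied later. The scheduler must therefore forecast capacity over a long period from a few early samples. We quantify this cost, and make the following contributions.

- After Sections II and III present the related work and the model, Section IV shows that the minimax regret for jobs arriving together is $\Theta(\pi(M\Delta+\Lambda))$. Here $\Delta$ and $\Lambda$ are explicit functions of $M$ and the deadlines. The upper bound holds for all prices and budgets, with no overspending. For one job it removes the factor $\sqrt{\ln(MT)}$, the term in OPT and the budget violation from [1, Theorem 2].
- Section V treats arbitrary arrivals. No algorithm has sublinear regret there. We give one that respects every budget and is $(1-1/e)$-competitive up to a sublinear loss. Section VI compares the guarantees, and Section VII concludes.

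## II. Related Work

Bandits with knapsacks [2] were extended to concave rewards in [3] and to semi-bandit feedback in [4]. The bound in [4] is for linear rewards, has logarithmic factors and needs a large budget. Later work obtains $\tilde O(\sqrt T)$ regret for combinatorial bandits with concave rewards and fairness constraints [5], and with linear constraints and zero violation [6]. These models have a single horizon, so the effect of different deadlines does not appear in them.

Our first algorithm explores through a logarithmic barrier, an idea used for contextual bandits in [7] and for semi-bandits in [8]. Its analysis adapts the induction over doubling epochs of [9], [10]. Charging the entries of a vertex to constraints goes back to [11]. Our addition is a way to combine these tools so that plans with many deadlines and hard budgets can be rounded without destroying their exploration.

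Among competitive results, the closest are those for partial job values and packet deadlines [12], [13], where the ratio $1-1/e$ is known. Genalti et al. [14] obtain this ratio while learning packet weights, with additive loss $\tilde O(\sqrt T)$. Their model has linear rewards and no prices or budgets. Inventory balancing has also been combined with learning [15]. Our second algorithm uses the known potential for allocation with free disposal [16]–[18], with future machine time as the resource. Its new parts are the probing rule and the handling of budgets.

## III. System Model and Problem Formulation

Machine $i$ has a known price $p_i\in[0,1]$ per slot and delivers service $\theta_i^t\in[0,1]$ in slot $t$. We call a pair $(i,t)$ a *unit*. The service of a unit is observed at the end of its slot, and only if the unit was used.

**Assumption 1.** *The vectors $(\theta_1^t,\dots,\theta_M^t)$ are i.i.d. over $t$, with unknown mean $(\theta_1,\dots,\theta_M)$.*

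**Remark 1.** *As in [1, Assumption 1] and [4], different machines need not be independent within a slot.*

Job $j$ arrives at an integer time $a_j\ge0$ and may run in the slots of its *window* $(a_j,d_j]$, of length $L_j=d_j-a_j\ge1$. On arrival it reveals $d_j$, a budget $B_j\ge0$ and a utility $f_j$. The utility is concave, nondecreasing and $\pi$-Lipschitz, with $f_j(0)=0$. The job sequence is fixed in advance, and $T=\max_jd_j$ is known.

### A. Problem formulation

A schedule consists of variables $x_j^i(t)\in\{0,1\}$, zero outside the window of $j$, such that

$$\sum_jx_j^i(t)\le1\quad\forall i,t,\qquad\qquad\sum_{i,t}p_ix_j^i(t)\le B_j\quad\forall j.\tag{1}$$

A *fractional schedule* allows values in $[0,1]$. Job $j$ completes work $X_j=\sum_{i,t}\theta_i^tx_j^i(t)$. Algorithms must satisfy (1) on every sample path, so the fit of [1] is never positive.

### B. Objective and performance metrics

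Following [1, Eq. (6)], we measure utility by $F_j(X)=L_jf_j(X/L_j)$, which ranges over the same class of functions as $f_j$. Define

$$U=\sum_jF_j(X_j),\qquad \mathrm{OPT}=\max_x\sum_jF_j\Big(\sum_{i,t}\theta_ix_j^i(t)\Big),\qquad \mathrm{Reg}_T=\mathrm{OPT}-U.$$

The maximum is over all schedules. Hence OPT is at least the benchmark in [1], and the two coincide for one job.

Throughout, $C$ denotes a universal constant that may change between occurrences. In proofs we rescale so that $\pi=1$.

### C. Two measures of a deadline profile

Suppose that all $a_j=0$ and $d_1\le\dots\le d_N=T$. A *grid* is a nonempty set $D_1<\dots<D_K$ of deadlines. With $D_0=0$, its *cells* are the intervals $(D_{c-1},D_c]$, of lengths $g_c$. Define

$$G=\frac{T}{\sqrt{g_1}}+\sum_{c=1}^K\sqrt{g_c},\qquad\qquad\Delta=\max_{\text{grids}}\ \min\{g_1,\dots,g_K,G\}.\tag{2}$$

The grid $\{T\}$ gives $\Delta\ge\sqrt T$. Since $G\le2T/\sqrt{\min_cg_c}$, we also have $\Delta\le(2T)^{2/3}$.

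Next, let $\phi(w)=\sqrt{1+w}-1$ and

$$\Lambda=\max_{w\in\mathcal W}\sum_j\phi(w_j),\qquad\mathcal W=\Big\{w\ge0:\sum_{j\le k}w_j\le Md_k\ \ \forall k\Big\}.\tag{3}$$

By Cauchy–Schwarz, $\Lambda\le\sqrt{NMT}$. Fix a maximizer $w^\circ$ and put $q_j=\sqrt{1+w_j^\circ}$.

## IV. Online Optimization for Jobs with a Common Arrival Time

### A. Plans on a grid

For an integer $\tau\ge1$, select deadlines greedily: $D_c$ is the least deadline larger than $D_{c-1}+\tau$, as long as one exists. Take the smallest $\tau$ for which the selection is empty or has $G\le\tau$. If it is empty, the algorithm idles. Otherwise put $H=g_1$.

A *plan* is an array $z_{ijc}\ge0$ giving the time of machine $i$ assigned to job $j$ in cell $c$. Write

$$\ell_{ic}(z)=\sum_jz_{ijc},\qquad \ell_i(z)=\sum_c\ell_{ic}(z),\qquad w_j(z)=\sum_{i,c}z_{ijc}.$$

The set $\mathcal Z$ of plans is defined by $\ell_{ic}(z)\le g_c$, by $\sum_{i,c}p_iz_{ijc}\le B_j$, and by $z_{ijc}=0$ when $D_c>d_j$. Every plan has $w(z)\in\mathcal W$. Its value is

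$$V(z)=\sum_jF_j\Big(\sum_{i,c}\theta_iz_{ijc}\Big).$$

Let $V^*=\max_{\mathcal Z}V$ and $\mathrm{gap}(z)=V^*-V(z)$.

### B. Algorithm design

Divide the first cell into rounds of lengths $h_r=1,2,4,\dots$, truncating the last round. The weights $\omega_r=h_r/H$ satisfy

$$\sum_r\omega_r=1,\qquad\omega_{r+1}\le2\omega_r,\qquad\sum_r\sqrt{\omega_r}\le4.\tag{4}$$

Round $r$ allocates a fraction $\omega_r$ of every cell and of every budget.

To leave room for rounding, put $\epsilon_{jr}=2/(q_j\sqrt{\omega_r})$, and call job $j$ *active* in round $r$ if $\epsilon_{jr}<1$. Let $\mathcal Z_r\subseteq\mathcal Z$ consist of the plans in which:

- inactive jobs receive nothing;
- each active job $j$ uses only machines with $p_i\le\epsilon_{jr}\omega_rB_j/2$;
- each active job $j$ spends at most $(1-\epsilon_{jr})B_j$.

Let $\hat V_r$ denote $V$ with $\theta$ replaced by the estimate $\hat\theta^r$, where $\hat\theta^1=0$.

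**Algorithm 1: Grid Planning with a Barrier (GPB), with parameter $\kappa>0$.** In each round $r$:

1. *Plan.* Choose
$$z^r\in\arg\max_{z\in\mathcal Z_r}\ \hat V_r(z)+\frac{\pi\kappa T}{\sqrt{h_r}}\sum_i\ln\Big(1+\frac{h_r\ell_i(z)}{T}\Big).\tag{5}$$
2. *Shift.* On each machine, move assigned time from later cells into cell 1 until $\ell_{i1}(z^r)=\min\{H,\ell_i(z^r)\}$.
3. *Sparsify.* Consider the nonnegative arrays supported within the support of $z^r$ that have the same loads $\ell_{ic}$ and, for each job, the same cost and estimated work. Replace $z^r$ by a vertex of this polytope. Match each positive entry to a distinct defining equation in which it appears.
4. *Round.* Round $\omega_rz^r_{ijc}$ down if the entry is matched to a load equation, and up otherwise. For each $(i,c)$, decrease positive entries one at a time until their sum is at most $\omega_rg_c$. Call the result $n^r$.
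5. *Execute.* Book $n^r_{ijc}$ free slots of machine $i$ in cell $c$ for job $j$. For $c=1$, use the slots of round $r$. Let $\hat\theta_i^{r+1}$ be the average service observed on machine $i$ during round $r$, or $0$ if it was unused.

After the first cell, the algorithm runs its bookings.

The matching in Step 3 exists. At a vertex, the columns of the positive entries are linearly independent. They therefore contain a nonsingular square submatrix, and any nonzero term of its determinant gives a matching. Steps 2 and 3 preserve feasibility and the objective in (5), so $z^r$ remains a maximizer.

### C. Main results

**Theorem 1.** *Fix $M$ and deadlines $d_1\le\dots\le d_N=T$, and let all jobs arrive at time $0$.*

*(a) For all prices, budgets, utilities and service distributions, GPB satisfies (1). With $\kappa=1$,*
$$\mathbb E[\mathrm{Reg}_T]\le C\pi(M\Delta+\Lambda).$$
*For $\delta\in(0,1)$ and $\kappa=\sqrt{\ln(3/\delta)}$, with probability at least $1-\delta$,*
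$$\mathrm{Reg}_T\le C\pi(M\Delta+\Lambda)\sqrt{\ln(3/\delta)}.$$

*(b) For every randomized algorithm satisfying (1), some instance with this $M$ and these deadlines has*
$$\mathbb E[\mathrm{Reg}_T]\ge\pi(M\Delta+\Lambda)/C.$$

We first bound the losses caused by the grid and by rounding. We then show that the barrier gives accurate estimates for all nearly optimal plans. Finally, we give three lower bounds, one for each term of $G$ and one for $\Lambda$.

#### 1) Planning and rounding

**Lemma 1.** *We have $\tau\le2\Delta$. If the selection is empty, then $\mathrm{OPT}\le M\tau$. Otherwise $G\le2\Delta$ and $V^*\ge\mathrm{OPT}-M\tau$.*

*Proof.* With parameter $\lceil\Delta\rceil$, every greedy cell is longer than $\Delta$, so a nonempty selection has $G\le\Delta$ by (2). Hence $\tau\le\lceil\Delta\rceil\le2\Delta$. An empty selection means $T\le\tau$.

Otherwise $G\le\tau$, and every deadline is at most $\tau$ beyond the last point of $D_0,\dots,D_K$ not exceeding it. Delete the first $\tau$ slots of an optimal schedule and move the rest $\tau$ slots earlier. This gives a plan and loses at most $M\tau$. □

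From now on the selection is assumed nonempty.

**Lemma 2.** *Every plan $z$ satisfies $\sum_jw_j(z)/q_j\le2\Lambda$. In round $r$, at most $\sqrt{\omega_r}\Lambda$ jobs are active, and their values $q_j$ sum to at most $2\Lambda$. For every $z\in\mathcal Z$ there is $z'\in\mathcal Z_r$ with $z'\le z$ and*
$$\|z-z'\|_1\le\eta_r:=6\Lambda/\sqrt{\omega_r}.$$

*Proof.* We have $\phi'(w_j^\circ)=1/(2q_j)$. Optimality of $w^\circ$ and concavity give
$$\sum_j\phi'(w_j^\circ)w_j(z)\le\sum_j\phi'(w_j^\circ)w_j^\circ\le\Lambda.$$
An active job has $q_j>2/\sqrt{\omega_r}\ge2$, and so $q_j\le2(q_j-1)$. Since $\sum_j(q_j-1)=\Lambda$, both claims about active jobs follow.

To construct $z'$, first remove each active job from its forbidden machines. Their prices exceed $\sqrt{\omega_r}B_j/q_j$, so this removes at most $q_j/\sqrt{\omega_r}$ from job $j$. Then multiply the entries of every job by $(1-\epsilon_{jr})^+$. This removes at most $\sum_j\epsilon_{jr}w_j(z)\le4\Lambda/\sqrt{\omega_r}$. □

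**Lemma 3.** *The array $n^r/\omega_r$ is a plan. Machine $i$ is used at least $h_r\ell_i(z^r)/T-1$ times in round $r$. With $S_r=\sum_{i,c}\sqrt{\ell_{ic}(z^r)}+3\Lambda$,*
$$\sum_{i,j,c}(\omega_rz^r_{ijc}-n^r_{ijc})^+\le\sqrt{\omega_r}S_r,\qquad\sum_{i,j,c}\sqrt{n^r_{ijc}}\le\sqrt{\omega_r}S_r.\tag{6}$$

*Proof.* We drop the index $r$. At most two entries of each active job are rounded up. Its cost is therefore at most $\omega(1-\epsilon_j)B_j+\epsilon_j\omega B_j=\omega B_j$. Step 4 enforces the capacities, so $n/\omega\in\mathcal Z$.

For each $(i,c)$, at most one entry is rounded down. If further decreases occur, they stop at $\lfloor\omega g_c\rfloor$. In both cases $\sum_jn_{ijc}\ge\omega\ell_{ic}-1$. The claim about usage follows because $\ell_{i1}=\min\{H,\ell_i\}\ge H\ell_i/T$.

The net loss at $(i,c)$ is at most $\min\{1,\omega\ell_{ic}\}\le\sqrt{\omega\ell_{ic}}$. By Lemma 2, rounding up adds at most $2\sqrt\omega\Lambda$ in total. Adding these quantities gives the first bound in (6).

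For the second bound, entries matched to load equations contribute at most $\sum_{i,c}\sqrt{\omega\ell_{ic}}$. Put $w=w(n/\omega)$. The other entries of an active job $j$, of which there are at most two, contribute at most
$$\sqrt{2\omega w_j}\le\sqrt\omega\,(q_j/2+w_j/q_j).$$
By Lemma 2, these terms sum to at most $3\sqrt\omega\Lambda$. □

Since $\sum_r\omega_r=1$, Lemma 3 shows that all bookings fit and that (1) holds.

#### 2) Bandit analysis

Let $W$ be an upper bound on $\|z\|_1$ over $\mathcal Z$, for example $MT$. Put
$$m_{ri}=1+\frac{h_r\ell_i(z^r)}T,\qquad\zeta_{ri}=|\hat\theta_i^{r+1}-\theta_i|,\qquad E_r=\max_{z\in\mathcal Z}\sum_i\ell_i(z)m_{ri}\zeta_{ri}^2.$$

**Lemma 4.** *On every sample path,*
$$\sum_r\omega_r\,\mathrm{gap}(z^r)\le C\Big(\frac WH+\Lambda+\frac{\kappa MT}{\sqrt H}+\frac1{\kappa\sqrt H}\sum_r\sqrt{\omega_r}E_r\Big).$$

*Proof.* Define
$$e_r=\max_{z\in\mathcal Z}\Big\{|\hat V_r(z)-V(z)|-\tfrac12\mathrm{gap}(z)\Big\}\ge0,\qquad\Phi_r(z)=\kappa\sqrt{h_r}\sum_i\frac{\ell_i(z)}{m_{ri}}.$$
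The linear map $\Phi_r$ is the derivative of the barrier at $z^r$, and $\Phi_r(z^r)\le\kappa MT/\sqrt{h_r}$. Since $\hat V_r$ is concave, optimality in (5) gives
$$\hat V_r(z')+\Phi_r(z')\le\hat V_r(z^r)+\Phi_r(z^r)\qquad\forall z'\in\mathcal Z_r.$$
Given $z\in\mathcal Z$, take $z'$ from Lemma 2. With $\beta_r=\kappa MT/\sqrt{h_r}+\eta_r$, we obtain
$$0\le\Phi_r(z')\le\beta_r+\hat V_r(z^r)-\hat V_r(z)\le\beta_r+2e_r+\tfrac32\mathrm{gap}(z)-\tfrac12\mathrm{gap}(z^r).\tag{7}$$
Choosing $z$ optimal yields
$$\mathrm{gap}(z^r)\le2\beta_r+4e_r.\tag{8}$$

The AM–GM inequality gives
$$\zeta_{ri}\le\frac{\kappa\sqrt{h_r}}{8m_{ri}}+\frac{2m_{ri}\zeta_{ri}^2}{\kappa\sqrt{h_r}}.$$
As $\zeta_{ri}\le1$, every $z\in\mathcal Z$ therefore satisfies
$$|\hat V_{r+1}(z)-V(z)|\le\eta_r+\sum_i\ell_i(z')\zeta_{ri}\le\eta_r+\frac{\Phi_r(z')}8+\frac{2E_r}{\kappa\sqrt{h_r}}.$$
Substituting (7) and using $3/16\le1/2$, we get
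$$e_{r+1}\le\frac{e_r}4+\frac98\beta_r+\frac{2E_r}{\kappa\sqrt{h_r}}.$$
Multiply by $\omega_{r+1}\le2\omega_r$ and sum over $r$. Since $\omega_1e_1\le W/H$,
$$\frac12\sum_r\omega_re_r\le\frac WH+\sum_r\omega_r\Big(\frac94\beta_r+\frac{4E_r}{\kappa\sqrt{h_r}}\Big).$$
The lemma follows from (8), (4) and the identity $\omega_r/\sqrt{h_r}=\sqrt{\omega_r/H}$. □

*Proof of Theorem 1(a).* Let $Y$ be a sum of $n$ independent centered service values of one machine, divided by $\sqrt n$. Hoeffding's inequality gives $\Pr[Y^2>u]\le2e^{-2u}$, and hence $\mathbb E e^{Y^2}\le3$.

The slots booked in round $r$ are fixed at its start, before any of them is observed. Conditionally on the history at that time, the bound $\mathbb E e^{Y^2}\le3$ thus holds for two families of variables.

- The first is $Y_{rijc}$, the centered service of the $n^r_{ijc}$ booked units divided by $\sqrt{n^r_{ijc}}$. It is $0$ if there are no such units.
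- The second is $Y_{ri}=\zeta_{ri}\sqrt{m_{ri}/3}$. If machine $i$ is used $n\ge1$ times in round $r$, Lemma 3 gives $m_{ri}\le n+2\le3n$. If it is unused, then $Y_{ri}^2\le2/3$.

Concavity of $V$, Lemma 1 and (6) give
$$\mathrm{Reg}_T\le M\tau+\sum_r\omega_r\,\mathrm{gap}(z^r)+\sum_r\sqrt{\omega_r}S_r+\sum_{r,i,j,c}\sqrt{n^r_{ijc}}\,|Y_{rijc}|.\tag{9}$$
Put $R=M\Delta+\Lambda$ and take $W=MT$. By Lemma 1, each of $M\tau$, $MT/\sqrt H$ and $S_r$ is $O(R)$. Also $E_r\le3T\sum_iY_{ri}^2$ and $|Y|\le\kappa+Y^2/\kappa$. For $\kappa\ge1$, Lemma 4 and (6) turn (9) into
$$\mathrm{Reg}_T\le C\kappa R+\kappa^{-1}\sum_k\alpha_kY_k^2,\qquad\sum_k\alpha_k\le CR.$$
Here $k$ ranges over both families, and each $\alpha_k\ge0$ is determined at the start of its round.

Put $\bar\alpha_k=\alpha_k/(CR)$. By convexity,
$$\mathbb E\exp\Big(\sum_k\bar\alpha_kY_k^2\Big)\le\mathbb E\Big[1+\sum_k\bar\alpha_k\big(e^{Y_k^2}-1\big)\Big]\le3.$$
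So $\sum_k\alpha_kY_k^2$ has mean at most $CR\ln3$, and it is at most $CR\ln(3/\delta)$ with probability $1-\delta$. Both bounds follow. □

#### 3) Lower bounds

Fix an algorithm, and let $R^*$ be the supremum of its expected regret over instances with the given $M$ and deadlines. In the instances below all prices are $1$, and jobs not mentioned have zero utility and zero budget.

We use the fact that a sum $Z$ of $n$ independent fair signs satisfies
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{n/3}.\tag{10}$$

**Lemma 5.** *If some job has deadline $d\le T/2$, then $R^*\ge\frac M{64}\min\{d,T/\sqrt d\}-\frac12$.*

*Proof.* Let $\eta=\frac18\min\{d/T,1/\sqrt d\}$ and $Q=T/2-d/4$. In each slot, all machines deliver the same Bernoulli value, with mean $\theta\in\{\frac12-\eta,\frac12+\eta\}$. The job with deadline $d$ has utility $X/2$. A job with deadline $T$ has utility $\min\{X,MQ\}$. Both have budget $MT$.

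For both values of $\theta$ we have $0\le\theta T-Q\le\theta d$. Giving $\lfloor M(T-Q/\theta)\rfloor$ units to the short job and the rest to the long job shows that
$$\mathrm{OPT}\ge\tfrac M2(\theta T+Q)-\tfrac12.$$

Let $A_t$ be the sum of the first $t$ Bernoulli values, and let $Mx$ be the work of the short job. Then
$$U/M\le\tfrac x2+\min\{A_T-x,Q\}=\tfrac12(A_T+Q)-\tfrac12|A_T-x-Q|.$$
The variable $Z=Q+x-A_d$ depends only on the first $d$ values and the internal randomness. Conditional Jensen gives
$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac M2\,\mathbb E|\theta(T-d)-Z|-\tfrac12.$$

The two laws of the first $d$ values have Kullback–Leibler divergence at most $8d\eta^2/(1-2\eta)\le1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. The two values of $\theta(T-d)$ differ by $2\eta(T-d)\ge\eta T$. Integrating the triangle inequality over the overlap of the two laws shows that the two expected absolute errors sum to at least $\eta T/2$. One instance therefore has expected regret at least $M\eta T/8-1/2$. □

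**Lemma 6.** *For every grid, $R^*\ge\frac M{48}\min\{g_1,\dots,g_K,\sum_c\sqrt{g_c}\}$.*

*Proof.* All machines deliver $(1+\sigma_t)/2$ in slot $t$, where the $\sigma_t$ are independent fair signs. For each $c$, one job with deadline $D_c$ has budget $Mg_c$ and utility $\min\{X,Mg_c/2\}$. Call it job $c$. Giving cell $c$ to job $c$ yields $\mathrm{OPT}=MD_K/2$.

Let $x_c(t)$ be the fraction of machines given to job $c$ in slot $t$. Put
$$s_c=g_c-\sum_tx_c(t)\ge0,\qquad s=\sum_cs_c,\qquad Z_c=\sum_tx_c(t)\sigma_t.$$
Then $\mathrm{Reg}_T=\frac M2\sum_c(s_c-Z_c)^+$ and $\mathbb EZ_c=0$. Consequently,
$$\mathbb E[\mathrm{Reg}_T]\ge\max\Big\{\frac M2\mathbb Es,\ \frac M4\sum_c\mathbb E|Z_c|\Big\}.\tag{11}$$
This proves the lemma if $\mathbb Es\ge\min_cg_c/24$, so suppose otherwise.

Jobs $1,\dots,c$ together receive at least $D_c-s$, of which at most $D_{c-1}$ lies before cell $c$. Among them, only job $c$ can run in cell $c$, so it receives at least $g_c-s$ there. By its budget, it receives at most $s$ elsewhere. Hence
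$$\sum_t\big(x_c(t)-\mathbf 1\{t\in\text{cell }c\}\big)^2\le2s.$$
Orthogonality of martingale increments gives
$$\mathbb E\Big(Z_c-\sum_{t\in\text{cell }c}\sigma_t\Big)^2\le2\,\mathbb Es\le g_c/12.$$
By (10), $\mathbb E|Z_c|\ge\sqrt{g_c/3}-\sqrt{g_c/12}=\sqrt{g_c/12}$. Substituting in (11) finishes the proof. □

**Lemma 7.** *$R^*\ge\Lambda/7$.*

*Proof.* For $u$ uniform on $[0,1)$, put
$$w_j=\Big\lfloor u+\sum_{k\le j}w_k^\circ\Big\rfloor-\Big\lfloor u+\sum_{k<j}w_k^\circ\Big\rfloor.$$
Then $w\in\mathcal W$, and $w_j$ is an unbiased rounding of $w_j^\circ$ to a neighboring integer. If $w_j^\circ\le1$, then $\mathbb E\sqrt{w_j}=w_j^\circ\ge\phi(w_j^\circ)$. Otherwise $\sqrt{w_j}\ge\sqrt{\lfloor w_j^\circ\rfloor}\ge\phi(w_j^\circ)$. So some integer $w\in\mathcal W$ has $\sum_j\sqrt{w_j}\ge\Lambda$.

Give job $j$ budget $w_j$ and utility $\min\{X,w_j/2\}$, and let all service values be independent fair bits. Serving jobs in deadline order gives $\mathrm{OPT}=\sum_jw_j/2$. Any algorithm gives job $j$ at most $w_j$ fresh bits, so $X_j$ is stochastically dominated by a $\mathrm{Binomial}(w_j,1/2)$ variable. By (10), its expected shortfall is at least $\frac14\sqrt{w_j/3}\ge\sqrt{w_j}/7$. □

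*Proof of Theorem 1(b).* A grid attaining (2) satisfies
$$\Delta\le\min\{g_1,T/\sqrt{g_1}\}+\min\Big\{g_1,\dots,g_K,\sum_c\sqrt{g_c}\Big\}.$$
The second term is $O(R^*/M)$ by Lemma 6. For the grid $\{T\}$, that lemma also gives $R^*\ge M\sqrt T/48$. This bounds the first term when $g_1>T/2$. When $g_1\le T/2$, Lemma 5 applies, and its additive constant is at most $24R^*$. Hence $M\Delta\le CR^*$, and Lemma 7 completes the proof. □

**Corollary 1.** *The minimax expected regret has the following order.*

1. *For $N\le MT$ jobs with a common deadline: $\pi\sqrt{(M+N)MT}$.*
2. *For two jobs with deadlines $d\le T$: $\pi M\big(\sqrt T+\min\{d,T/\sqrt d\}\big)$.*
3. *For deadlines $d_j=jT/N$, where $N$ divides $T$: $\pi\big(M\min\{\sqrt{NT},T^{2/3}\}+\sqrt{NMT}\big)$.*

*Proof.* In cases 1 and 3, the choice $w_j=MT/N\ge1$ shows $\Lambda=\Theta(\sqrt{NMT})$. In case 1 the only grid is $\{T\}$. In case 2 we have $\Lambda\le\sqrt{2MT}$, and a grid starting at $d$ has $T/\sqrt d\le G\le3T/\sqrt d$. So the grids $\{d\}$ and $\{T\}$ determine the order of $\Delta$. In case 3 every grid has $G\le2\sqrt{NT}$, and $\Delta\le(2T)^{2/3}$. The one-point grid at the first deadline of at least $T^{2/3}$ gives the matching lower bound. □

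The bound improves further when the budgets buy few units.

**Corollary 2.** *Suppose that all deadlines equal $T$ and that every fractional schedule has total mass at most $W\in(0,MT]$. For example, with positive prices and budgets one may take $W=\min\{MT,\sum_jB_j/\min_ip_i\}$. Then GPB can be tuned so that*
$$\mathbb E[\mathrm{Reg}_T]\le C\pi\Big(\sqrt{MW\ln(1+3MT/W)}+\sqrt{NW}\Big).$$

*Proof.* Use the grid $\{T\}$, which removes the term $M\tau$ from (9). Replace $\mathcal W$ by $\{w\ge0:\sum_jw_j\le W\}$. Lemmas 2–4 are unchanged, and now $\Lambda\le\sqrt{NW}$ and $S_r\le\sqrt{MW}+3\Lambda$. Jensen's inequality with weights $\ell_i(z)/W$ gives
$$E_r\le3W\ln\Big(1+\frac TW\sum_ie^{Y_{ri}^2}\Big).$$
Thus $\mathbb EE_r\le3W\ln(1+3MT/W)$. Take $\kappa^2=\frac W{MT}\ln(1+3MT/W)$ in Lemma 4, note that $W/T\le\sqrt{MW}$, and take expectations in (9). □

*Discussion:* In Lemma 5, the choice $d=\lceil T^{2/3}\rceil$ forces regret of order $T^{2/3}$, even on one machine and with budgets that never bind. A scheduler that knows $\theta$ has regret $O(\pi M\sqrt T)$ on that instance, so the larger rate is a cost of learning.

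## V. Resource Allocation with Arbitrary Arrivals

Jobs now arrive over time and are numbered in order of arrival. Each job spends a small part of its budget on probing machines. It then bids once for units in the rest of its window, and later jobs may outbid it.

### A. Algorithm design

Order the machines so that $p_1\ge\dots\ge p_M$, and set
$$\epsilon=\tfrac12T^{-1/3},\quad P=\lceil T^{2/3}\rceil,\quad\epsilon_j=\min\Big\{1,\epsilon+\sqrt{\tfrac j{MT}}\Big\},\quad b_j=a_j+\lfloor\epsilon L_j\rfloor.$$
Let $\rho(0)=1$ and $\rho(n)=\min\{1,P^{1/4}n^{-3/4}\}$ for $n\ge1$. Then $\rho(P)=P^{-1/2}$ and $\sum_{n<P}\rho(n)\le5\sqrt P$.

**Algorithm 2: Probe and Bid (PAB).**

1. *Probe.* Let $n_i$ count the probes booked so far on machine $i$. When job $j$ arrives, call $i$ *open* if $n_i<P$ and some slot in $(a_j,b_j+1]$ has no probe on $i$. Repeatedly choose an open machine minimizing $p_i/\rho(n_i)$ and book its earliest such slot as a probe for $j$. Stop when no machine is open, or when the chosen probe would take the job's probing cost above $\epsilon_jB_j$.

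2. *Bid.* At the end of slot $b_j$, let $\hat\theta_{ij}$ be the average of the $m_{ij}$ probes completed on machine $i$, or $0$ if there are none. A *request* of job $j$ consists of masses $x_{sk}\ge0$, for units $s=(i,t)$ with $b_j<t\le d_j$ and levels $1\le k\le MT$, such that
$$\sum_kx_{sk}\le1\ \ \forall s,\qquad\sum_s\hat\theta_{ij}x_{sk}\le1\ \ \forall k,\qquad\sum_{s,k}p_ix_{sk}\le(1-\epsilon_j)B_j.$$
The mass $x_{sk}$ carries the bid $\hat\theta_{ij}(F_j(k)-F_j(k-1))$. Let $y_s(v)$ be the total mass on $s$ with bid at least $v$, over all requests so far including this one. Job $j$ submits a request maximizing the concave function
$$\Psi(y)=\sum_s\int_0^\pi\psi(y_s(v))\,dv,\qquad\psi(y)=\int_0^y(1-e^{u-1})^+du.$$
Jobs with equal $b_j$ bid one after another.

3. *Execute.* When unit $s$ is due, its highest bids win, up to total mass $1$. Using fresh randomness, draw at most one job, each with probability equal to its winning mass. Offer $s$ to that job unless $s$ is a probe. The job refuses exactly when, for some $k$, accepting would make its number of accepted offers on machines $1,\dots,k$ exceed the mass it requested on those machines.

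Since prices are nonincreasing, summation by parts shows that the accepted offers cost no more than the request. Hence PAB satisfies (1).

### B. Performance of PAB

**Theorem 2.** *Let $\nu=1$ if machines are independent within each slot, and $\nu=M$ otherwise. For every job sequence, PAB satisfies (1) and*
$$\mathbb E[U]\ge(1-1/e)\,\mathrm{OPT}-C\pi\big(MT^{2/3}+\sqrt{\nu NMT}\big).$$
*For even $T$, every online algorithm has expected regret at least $\pi MT/8$ on some instance with at most three jobs and known service rates.*

In proving the guarantee we may assume $N\le MT$, since otherwise it is trivial. For a fractional schedule, let $z_{ij}$ be the total time of machine $i$ given to job $j$. Define
$$\mathcal E=\max_z\sum_{i,j}z_{ij}|\hat\theta_{ij}-\theta_i|,$$
where the maximum is over all fractional schedules.

**Lemma 8.** $\mathbb E[\mathcal E]\le C(MT^{2/3}+\sqrt{NMT})$.

*Proof.* The probe times depend only on the job sequence and the prices, so the probes of a machine are i.i.d. Pad them to $P$ samples, and let $A_n$ be their centered partial sums. For machine $i$ put
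$$\xi_i=\max_{1\le n\le P}\big(|A_n|/n-\rho(n)\big)^+.$$
We bound its mean by peeling, as in [19]. Indices with $\rho(n)=1$ contribute nothing. For $u=2^{-k}P$ and $a=(Pu/2)^{1/4}$, the maximal Hoeffding inequality bounds the expected contribution of $n\in(u/2,u]$ by
$$\frac2u\int_a^\infty2e^{-2x^2/u}dx\le\frac{e^{-2a^2/u}}a=P^{-1/2}\,2^{(k+1)/4}\exp\big(-2^{(k+1)/2}\big).$$
Summing over $k\ge0$ gives $\mathbb E\xi_i\le C/\sqrt P$. Moreover,
$$\sum_{i,j}z_{ij}|\hat\theta_{ij}-\theta_i|\le T\sum_i\xi_i+\sum_{i,j}z_{ij}\rho(m_{ij}).\tag{12}$$

To bound the last sum, consider the moment when job $j$ finishes booking. On each machine, the probes after $a_j$ occupy consecutive slots starting at $a_j+1$. Call $(i,j)$ *saturated* if they cover $(a_j,b_j+1]$. Otherwise $m_{ij}\ge n_i$, and either $n_i=P$ or $i$ is open.

*Unsaturated pairs with $n_i=P$.* These contribute at most $MT/\sqrt P$.

*Open pairs.* If some machine is still open, job $j$ stopped at a probe it could not afford. Let $\lambda>0$ be that probe's ratio $p_i/\rho(n_i)$. The ratios never decrease during booking. So every probe booked by $j$ had ratio at most $\lambda$, while every open machine has ratio at least $\lambda$.

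Let $G_j$ be the sum of the values $\rho(n_i)$ at which $j$ booked its probes. The stopping rule gives $\epsilon_jB_j\le\lambda(G_j+1)$. Therefore
$$\sum_{i\text{ open}}z_{ij}\rho(m_{ij})\le B_j/\lambda\le(G_j+1)/\epsilon_j.$$
Since $\sum_jG_j\le5M\sqrt P$, open pairs contribute at most $5M\sqrt P/\epsilon+2\sqrt{NMT}$.

*Saturated pairs.* These have $m_{ij}<P$. Fix $i$ and $n$, and consider the jobs $j$ with $(i,j)$ saturated and $m_{ij}\le n$. The union of their intervals $(a_j,b_j+1]$ consists of at most $n+1$ probe slots.

Suppose that $(a_j,b_j+1]$ lies in a component $(u,v]$ of this union. Then $L_j\le(v-a_j)/\epsilon$, so the window of $j$ lies in $(u,u+(v-u)/\epsilon]$. These jobs therefore have $\sum_jz_{ij}\le(n+1)/\epsilon$. Summation by parts bounds the contribution of all saturated pairs by
$$\frac M\epsilon\sum_{n<P}\rho(n)\le5M\sqrt P/\epsilon.$$

Substituting the three bounds in (12) proves the lemma. □

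Let $A=\sum_s\int_0^1\min\{1,y_s(v)\}\,dv$, where $y$ counts all submitted requests. This is the total bid value of the winning masses. Write $\Gamma=1-1/e$.

**Lemma 9.** $A\ge\Gamma\,\mathrm{OPT}-\epsilon_NMT-N-\mathcal E$.

*Proof.* Let an optimal schedule give job $j$ a total of $z^*_{ij}$ slots on machine $i$. We claim that the amounts $(1-\epsilon_j)z^*_{ij}$ fit fractionally into the shortened windows $(b_j,d_j]$.

If $(b_j,d_j]\subseteq(u,v]$, then $L_j\le(v-u)/(1-\epsilon)$. The full window of $j$ then lies in the interval of that length ending at $v$. Such jobs thus satisfy $\sum_j(1-\epsilon_j)z^*_{ij}\le v-u$. This is Hall's condition for intervals, which proves the claim.

Split each job's resulting allocation among the levels $k=1,2,\dots$, filling them in order with estimated work. This gives a feasible request. Its bid value is the linear interpolation of $F_j$ between integers, evaluated at the job's estimated work, and so is within $1$ of $F_j$.

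Let $\tilde y^j_s(v)$ be the mass of this request on $s$ with bid at least $v$, and put $\tilde y=\sum_j\tilde y^j\le1$. Write $\langle f,g\rangle=\sum_s\int_0^1f_s(v)g_s(v)\,dv$. Concavity of $F_j$ and $\mathrm{OPT}\le MT$ give
$$\langle1,\tilde y\rangle\ge\mathrm{OPT}-\epsilon_NMT-N-\mathcal E.\tag{13}$$

Let $y^j$ describe the request actually submitted by $j$, and let $y^{(j)}$ be the total just after its submission. The increase of $\Psi$ at this step is at least
$$\langle\psi'(y^{(j)}),y^j\rangle\ge\langle\psi'(y^{(j)}),\tilde y^j\rangle\ge\langle\psi'(y),\tilde y^j\rangle.$$
These three bounds use concavity, first-order optimality and $y^{(j)}\le y$, respectively. Summing over $j$ gives $\Psi(y)\ge\langle\psi'(y),\tilde y\rangle$.

Direct calculation shows that $\min\{1,u\}=\psi(u)+\Gamma-\psi'(u)$ and $\psi'(u)\le\Gamma$ for $u\ge0$. Since $\tilde y\le1$,
$$A\ge\langle\psi'(y),\tilde y\rangle+\langle\Gamma-\psi'(y),\tilde y\rangle=\Gamma\langle1,\tilde y\rangle.$$
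Now apply (13). □

*Proof of Theorem 2.* Let $z_{ij}$ be the winning mass of job $j$ on machine $i$, and put $w_j=\sum_iz_{ij}$. These masses form a fractional schedule, so $\sum_j\sqrt{w_j}\le\sqrt{NMT}$. Each level holds estimated work at most $1$, and the increments of $F_j$ are nonincreasing. Hence
$$A\le\sum_jF_j\Big(\sum_i\hat\theta_{ij}z_{ij}\Big)\le\sum_jF_j\Big(\sum_i\theta_iz_{ij}\Big)+\mathcal E.\tag{14}$$

It remains to bound the work lost in execution. The requests depend on the service values only through the probes, and do not depend on the draws. Given all service values, the draws are therefore independent. There are four losses.

- *Probes.* They displace at most $MP$ units.
- *Draws.* Measured at the mean rates, the work drawn for job $j$ differs from $\sum_i\theta_iz_{ij}$ by at most $\sqrt{w_j}$ in expectation.
- *Refusals.* Suppose that $j$ refuses an offer. Let $k$ be the largest index for which its final accepted count on machines $1,\dots,k$ equals the floor of its requested mass there. All refusals occur on these machines. Their number is at most $1$ plus the excess of the job's draws on these machines over $\sum_{i\le k}z_{ij}$. By Doob's $L^2$ inequality over $k$, its expectation is at most $1+2\sqrt{w_j}$.
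- *Service noise.* Acceptances in slot $t$ are decided before that slot's service is revealed. A set of $n$ machines has total service variance at most $\nu n$. Martingale orthogonality and Cauchy–Schwarz bound the expected absolute noise, summed over jobs, by $\sqrt{\nu NMT}$.

Combining these losses with (14) and Lemmas 8 and 9 proves the guarantee.

For the lower bound we use a two-phase instance of the kind familiar from [12]. Let all service values be $1$, and let budgets be nonbinding. Job 1 has window $(0,T/2]$ and utility $\frac12\min\{X,MT/2\}$. Job 2 has window $(0,T]$ and utility $\min\{X,MT/2\}$. An optional job 3 has window $(T/2,T]$ and the same utility as job 2.

Let $x$ be the expected fraction of the first half given to job 1, and measure utility in multiples of $MT/4$. Without job 3, the algorithm earns at most $2+x$ against an optimum of $3$. With job 3, it earns at most $4-x$ against $4$. The two regrets sum to at least $MT/4$. □

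## VI. Comparison of Guarantees

Table I lists the regret bounds for $\pi=1$ and constant $\delta$, omitting universal constants and the additive logarithmic term of [1]. The bounds of [1] permit overspending, whereas ours do not.

**TABLE I: Regret bounds for $N\le MT$.**

| Setting | Xu et al. [1] | This paper |
|---|---|---|
| One job | $M\sqrt{T\ln(MT)}+\frac{M^2T}{B^2}\mathrm{OPT}$ | $M\sqrt T$, tight |
| Common arrival and deadline | $M\sqrt{T\ln(MT)}+MN\sqrt T$ | $\sqrt{(M+N)MT}$, tight |
| Common arrival, any deadlines | exceeds OPT | $M\Delta+\Lambda$, tight for every profile |
| Arbitrary arrivals | exceeds OPT | $MT^{2/3}+\sqrt{\nu NMT}$ against $(1-1/e)\mathrm{OPT}$ |

The last two rows refer to [1, Theorem 3]. Its bound contains the term $\pi M\sqrt T\sum_jB_j/\beta^{\min}$, where $\beta^{\min}=\min_jB_j/L_j$. This term is at least $\pi M\sqrt T\sum_jL_j\ge\sqrt T\cdot\mathrm{OPT}$.

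## VII. Conclusion and Future Works

For jobs that arrive together, we determined the minimax regret under hard budgets for every deadline profile. For arbitrary arrivals, we showed that regret must be linear and proved a competitive guarantee.

Two questions remain open. First, Lemmas 5 and 6 use correlated machines when $M>1$, so the dependence on $M$ may improve if machines are assumed independent. Second, we have not shown that the ratio $1-1/e$ or the additive term in Theorem 2 is optimal.
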